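# RANK INFERENCE UNDER LOCAL DIFFERENTIAL PRIVACY: ANYTIME-VALID BANDS AND THE SAMPLE COMPLEXITY OF EVERY CONTINUOUS RANK FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many users distribution-free rank inference requires under ε-local differential privacy (LDP). Each observation has a group label and $d$ ordered coordinates of $k$ bits. A continuous functional of the labelled copula has *order* $r$ if it is determined by the $r$-dimensional margins but not by smaller ones. For every such functional with $r\ge1$, at every sufficiently small fixed accuracy, the sample complexity is
$$\Theta\big(k^{2r/(2r+1)}/\varepsilon^2\big)\ \text{with interaction},\qquad \Theta\big(k^{2r}/\varepsilon^2\big)\ \text{without it}.$$
Thus Kendall's tau, Spearman's rho and every other nonconstant continuous functional of a bivariate copula need order $k^{4/5}$ users, fewer than the order $k$ needed to locate one quantile. The interactive bound is attained by a nonasymptotic confidence sequence for the entire copula, using one bit per user. Its radius is $k^{d/(2d+1)}/(\varepsilon\sqrt t)$ up to logarithms, and no protocol improves on this rate. The lower bounds allow users to be queried repeatedly.

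## 1 Introduction

Quantiles are often computed in order to compare groups or to put several variables on a common scale. The resulting targets include the order of two medians, ROC curves, rank correlations and copulas. They depend on the data only through ranks, so without privacy the sample size they require does not depend on the marginal distributions. A rank, however, compares data held by different people. What does rank inference cost when each person must privatize their observation alone?

We study this question under local differential privacy (LDP), in which no curator sees raw data (Duchi et al., 2018). The difficulty is specific to that model: with a trusted curator, the cost remains free of the marginals (Remark 3).

Our starting point is Anonymous (2027), who construct a nonasymptotic LDP confidence sequence (CS) for one quantile. Under a density condition and an acquisition condition, it contracts at the non-private rate of Howard & Ramdas (2022). They leave open scale-invariant tuning and inference on several quantiles from shared reports. Liu & Hu (2026) study simultaneous intervals for many quantiles, and Liu et al. (2026) find sharp integrated risks for smooth distributions. For arbitrary $k$-bit data, Aamand et al. (2025) show that a sequential protocol needs $\Theta(k/(\varepsilon\Delta)^2)$ users to locate a quantile to rank error $\Delta$. Locating marginal quantiles first therefore estimates any continuous rank functional, at fixed accuracy, with $\mathcal O(k/\varepsilon^2)$ users.

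The closest work treats rank statistics as pairwise statistics (Bell et al., 2020; Cormode & Markov, 2023; Ghazi et al., 2023). Ghazi et al. characterize their noninteractive error by factorization norms, up to logarithms. They also give a three-round protocol with parametric error once the sample size exceeds a polynomial in $k/\varepsilon$. These results do not say whether interactive rank inference must depend on $k$, or whether it can be cheaper than locating a quantile. Table 1 compares the bounds.

Table 1: Users needed for $k$-bit data at fixed accuracy and privacy.

| Work | Target | Protocols | Users |
|---|---|---|---|
| Aamand et al. (2025) | One quantile | Sequential | $\Theta(k)$ |
| Cormode & Markov (2023) | Area under ROC curve | Noninteractive | $\mathcal O(k^2)$ |
| Ghazi et al. (2023) | Kendall's tau | Noninteractive | $\mathcal O(k^5)$ |
| This work | Any rank functional of order $r$ | Sequential or fully interactive | $\Theta(k^{2r/(2r+1)})$ |
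| This work | Any rank functional of order $r$ | Noninteractive | $\Theta(k^{2r})$ |

Our protocol partitions each coordinate at cut points that the server knows only through short fingerprints. It then learns a random fraction $p$ of their digits, at a cost of about $pk$ users. This lets a fraction $p^r$ of the users compare themselves with the cut points in $r$ coordinates at once. Reweighting their reports costs about $p^{-2r}$ users, and balancing the two costs gives $k^{2r/(2r+1)}$.

For the converse, we spread the data over all scales around a hidden center. The signal in a report is then an $r$-fold Hilbert transform of a bounded function. The growth of its $\ell^q$ norms limits how much learning about the center can help.

We make three contributions. *(i) A complete classification.* We find the exact order in $k$ and $\varepsilon$ for every continuous rank functional, with and without interaction. *(ii) Anytime-valid bands.* One CS covers the entire labelled copula, with optimal radius up to logarithms of the accuracy and error level. *(iii) Real-valued data.* Uniformly accurate LDP rank inference on $\mathbb R^d$ is impossible at any sample size, but a CS can be valid for every distribution and adapt to its resolution. Appendix A credits the techniques we use.

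## 2 Preliminaries

User $t$ holds $W_t=(A_t,X_t)$, drawn independently from a law $P$ on $\mathcal A\times\mathbb R^d$. The set $\mathcal A$ of groups is finite and may be a singleton. Let $\mathcal P_k$ be the set of laws with $X\in\{0,\dots,2^k-1\}^d$. Throughout, $0<\varepsilon\le1$ and $[J]=\{1,\dots,J\}$. Constants $C,c>0$ depend only on $d$ and $|\mathcal A|$ unless stated otherwise.

**Definition 1** (LDP protocols; cf. Joseph et al., 2019). A protocol produces a finite public transcript, which includes any public randomness and determines the next speaker. A user computes each message from their own observation, their private randomness and the transcript so far. The protocol is ε-LDP if changing one observation changes the probability of any transcript event by a factor of at most $e^\varepsilon$. It is *sequential* if each user speaks once, and *noninteractive* if, in addition, messages do not depend on other messages.

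**Definition 2** (Rank law; cf. Rüschendorf, 2009). Let $F_j$ be the distribution function of the $j$th coordinate $X_j$, and let $V_1,\dots,V_d$ be independent uniform variables. Put
$$U_j=F_j(X_j-)+V_j\{F_j(X_j)-F_j(X_j-)\},\qquad R_P(a,u)=\Pr(A=a,\ U\le u).$$
We call $R_P$ the rank law, or labelled copula, of $P$.

Each $U_j$ is uniform, so $R_P$ is 1-Lipschitz in each $u_j$. The set $\mathcal R$ of rank laws is compact in the supremum norm $\|\cdot\|$.

**Definition 3** (Order). A *rank functional* is a continuous map $\Psi:\mathcal R\to\mathbb R$. Its *order* is the least $r$ such that $\Psi$ is determined by the laws of $(A,U_S)$ with $S\subseteq[d]$ and $|S|\le r$.

Order zero means that $\Psi$ depends only on the group proportions. Every nonconstant rank functional of an unlabelled bivariate copula has order two. For $d\ge2$, the functional $\mathbb E\prod_j(U_j-1/2)$ has order $d$.

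**Definition 4** (CS). Pairs $(\widehat R_t,\Delta_t)$ computed from the first $t$ users form a $(1-\alpha)$-CS on a class of laws if $\Pr(\|\widehat R_t-R_P\|\le\Delta_t\text{ for all }t)\ge1-\alpha$ for every $P$ in the class.

## 3 Methodology

The protocol runs in epochs. An epoch has a resolution $\delta\le1/8$ and an error parameter $\beta\le1/2$. After enlarging $k$ by a factor of at most four, assume $k=b^2$ for an integer $b$. Set
$$\Lambda=\log\frac1{\delta\beta},\qquad p=k^{-1/(2d+1)},\qquad K=pk=p^{-2d},\qquad \sigma=\delta p^d. \tag{1}$$
Then $pb\ge1$, $p^{-d}\le b$ and $b\log(2k)\le CK$.

### 3.1 Privatization

A *query* is a public map $w\mapsto\nu_w\in\mathbb R^{\mathcal L}$ with $\|\nu_w\|_1\le M$, where $\mathcal L$ is a finite set of bins. Each query is answered by fresh users. A user receives independent public uniform signs $\varsigma\in\{\pm1\}^{\mathcal L}$ and reports $Z\in\{\pm1\}$ with
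$$\mathbb E(Z\mid \varsigma,W)=\rho\langle\varsigma,\nu_W\rangle/M,\qquad \rho=\tanh(\varepsilon/2). \tag{2}$$
The server estimates $\mathbb E\nu_W(l)$ by averaging $MZ\varsigma(l)/\rho$.

In a *histogram query*, $\nu_w$ is the unit vector $\mathbf e_l$ of the user's bin. A *cumulative query* estimates all cumulative sums of $\mathbb E\nu_W$ through dyadic boxes (Lemma B1). A user to whom a rule does not apply takes $\nu_w=0$.

A query has *tolerance* $\eta$ if it uses enough users to put all requested estimates within $\eta/2$ of their means, except with probability $\gamma$. The other half of the tolerance covers fingerprint errors. For each type of query below, $\gamma$ is $\beta$ divided by the maximum number of queries of that type.

### 3.2 An ordered partition with unknown cut points

Stages 1 and 2 treat each coordinate separately. Write $\mu$ for its law, and split its $k$ bits into $b$ blocks of length $b$. A *node* of level $i$ is a string of $i$ blocks, identified with the interval of integers beginning with that string.

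**Stage 1: the fingerprint tree.** Let $\zeta=\sigma/(8d3^d)$ and $\Gamma=\lceil(b+1)^2/(\beta\delta\zeta)\rceil$. Publish a uniformly random map $h$ from nodes to $[\Gamma]$. Retain the root, with estimated mass one.

For $i=1,\dots,b$, a user in a retained node $v$ of level $i-1$ takes the bin $(v,h(v'))$, where $v'$ is their own prefix of level $i$. Query this histogram with tolerance $\delta/2$. Retain each bin with estimate at least $3\delta$ as a child of $v$. Users decide membership by matching fingerprints down the tree.

We use the following terms for retained nodes.

- The *grade* of $v$ is $g(v)=\lfloor\widehat\mu(v)/\delta\rfloor$, where $\widehat\mu(v)$ is the least estimate on the path from the root to $v$.
- The node has *class* $i$ if $2^i\le g(v)<2^{i+1}$.
- It is *plain* if it has exactly one retained child and that child has the same grade. Otherwise it is *special*.
- A point *exits* at its deepest retained prefix, and $e_v$ is the mass exiting at $v$.

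To *read* a retained node is to learn its last block. Disjoint nodes of class $i$ are read together. A user in such a node $v$ takes the bin consisting of $v$ and their own block at that level. Query this histogram with tolerance $2^i\delta/8$, and take the largest bin for each $v$. A family with at most $L$ members on each path splits into $L$ families of disjoint nodes, according to the number of ancestors in the family.

**Stage 2: the cells.** Read all retained children of special nodes. For a special node $v$ of level less than $b$, let $G_v(y)$ be the mass that exits at $v$ and has next block at most $y$.

For each such $v$ and each $l\in[\lceil1/\delta\rceil]$, bisect $(-1,2^b-1]$. Move the upper end to the midpoint if the estimate of $G_v$ there is at least $l\delta$, and otherwise move the lower end. All searches run together. In each of the $b$ rounds, one cumulative query of tolerance $\delta/2$ has as bins the intervals between current midpoints, listed node by node. Differences of its cumulative sums give every required $G_v$ value within $\delta$.

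Cut the exit set of $v$ after each final upper end and at each retained child. The resulting intervals are *cells*. Each retained node of level $b$ is a one-point cell.

Finally, a maximal run of plain nodes is a *chain*. If it starts at $v$ and its last node has retained child $\bar v$, then $v\setminus\bar v$ consists of a left cell and a right cell, possibly empty.

The server knows the order of all cells. A chain lists its left cell, the cells of $\bar v$, and its right cell. A special node lists its pieces and retained children by their next block. Let $Y_j$ be the index of the cell containing $X_j$.

### 3.3 Sampled comparisons

A user exiting at a special node knows $Y_j$. A user exiting at a plain node knows only that $Y_j\in\{Y_j^-,Y_j^+\}$, the indices of the chain's left and right cells.

**Stage 3: reweighting.** In each coordinate, use $C\Lambda/(\varepsilon\sigma)^2$ users to obtain a histogram $(\tilde e_v)$ of exit nodes. For plain $v$, put
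$$\widehat e_v=\max(\tilde e_v,0)+\sigma,\qquad \pi_v=\min\left\{1,\frac{\Lambda g(v)\widehat e_v}{\delta p^{d-1}}\right\}\ge p. \tag{3}$$
Repeat the following steps $\lceil C\Lambda\rceil$ times.

1. Draw independent marks $\xi_v\sim\mathrm{Bernoulli}(\pi_v)$ for the plain nodes of all coordinates.
2. Read the retained child of each marked node. A user exiting at a marked node now learns $Y_j$ by comparing one block.
3. Each user forms $\nu=\mathbf e_A\otimes\nu^{(1)}\otimes\dots\otimes\nu^{(d)}$, where, for exit node $v$ in coordinate $j$,
$$\nu^{(j)}=\begin{cases}\mathbf e_{Y_j},&v\text{ special},\\ \mathbf e_{Y_j^+}+(\xi_v/\pi_v)(\mathbf e_{Y_j}-\mathbf e_{Y_j^+}),&v\text{ plain}.\end{cases} \tag{4}$$
4. Make a cumulative query of $\nu$ with $M=(3/p)^d$ and tolerance $\delta$.

Take the median of each cumulative estimate over the repetitions. Find a law of $(A,Y)$ whose cumulative sums are uniformly closest to these medians, and output its rank law $\widehat R$.

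The numbers of nodes, bins and queries are capped at the bounds in Appendix C.1. An epoch that exceeds a cap returns an arbitrary answer, so each epoch has a deterministic user budget.

**CS construction.** Let $C_1\ge1$ be the constant in Proposition C1. For $l=3,4,\dots$, run an epoch with $\delta=2^{-l}$ and $\beta=\alpha2^{-l}/C_1$. Report the latest completed estimate with radius $C_1\delta$, and radius one before the first epoch ends.

## 4 Theoretical Guarantees

We first give the guarantee for the CS, then the lower bounds, and then the classification. Proofs are in Appendix C.

**Theorem 1** (Privacy, coverage and radius). *The protocol is sequential and ε-LDP, and each user sends one bit. For every $k\ge1$ and $\alpha\in(0,1)$, it gives a $(1-\alpha)$-CS on $\mathcal P_k$. For every $\Delta\in(0,1)$, its radius satisfies $\Delta_t\le\Delta$ whenever*
$$t\ge C\,\frac{k^{2d/(2d+1)}}{\varepsilon^2\Delta^2}\,\log^{4d+2}\frac{2}{\alpha\Delta}.$$

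**Remark 1.** No density is assumed, and the logarithm does not involve $k$. At fixed accuracy and large $k$, the whole copula is therefore learned with fewer users than the $\Omega(k/\varepsilon^2)$ needed for one marginal median (Aamand et al., 2025).

**Theorem 2** (Lower bounds). *Let $k\ge4$. Suppose an ε-LDP protocol with $n$ users performs one of the following tasks with probability at least $2/3$ under every applicable $P\in\mathcal P_k$.*

*(a) It estimates $R_P$ within $\Delta\le2^{-d}/3$, where $d\ge2$ or $|\mathcal A|\ge2$. Then $n\ge c\,k^{2d/(2d+1)}/(\varepsilon\Delta)^2$.*

*(b) For $d=1$ and two equally likely groups, it decides which group has the smaller $\tau$-quantile. It is promised that, at some point, one group's distribution function is at least $\tau+\Delta$ and the other's is at most $\tau-\Delta$, where $0<\Delta\le\min(\tau,1-\tau)$. Then $n\ge c\,k^{2/3}/(\varepsilon\Delta)^2$.*

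*(c) For $d=2$ and fixed $\eta\in(0,1)$, it distinguishes Kendall's tau at least $1-\eta$ from Kendall's tau at most $-1+\eta$. Then $n\ge c_\eta k^{4/5}/\varepsilon^2$ for $k\ge k_\eta$. The same holds for Spearman's rho.*

**Remark 2.** Theorem 1 matches (a) up to its logarithm. It also matches (b), through an anytime-valid A/B test. Declare that group 0 has a $\tau$-quantile no larger than group 1 once the band certifies $2R_P(0,u)>\tau>2R_P(1,u)$ for some $u$, and symmetrically. On the coverage event this is correct, since the pooled $u$-quantile lies between the two. Under the promise in (b), it happens once $\Delta_t<\Delta/4$.

Let $n_{\rm full}$, $n_{\rm seq}$ and $n_{\rm non}$ be the least numbers of users with which an arbitrary, sequential or noninteractive ε-LDP protocol estimates $\Psi(R_P)$ within $\Delta$, with probability at least $2/3$ for all $P\in\mathcal P_k$.

**Theorem 3** (Classification of rank functionals). *Let $\Psi$ be any rank functional of order $r\ge1$. There are $\Delta_0>0$ and $k_0$, depending only on $\Psi$, such that for all $\Delta\in(0,\Delta_0]$, $k\ge k_0$ and $\varepsilon\in(0,1]$,*
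$$n_{\rm full}\asymp n_{\rm seq}\asymp\frac{k^{2r/(2r+1)}}{\varepsilon^2},\qquad n_{\rm non}\asymp\frac{k^{2r}}{\varepsilon^2}.$$
*The implied constants depend only on $\Psi$ and $\Delta$.*

**Remark 3.** Order zero needs only a histogram of $A$. The possible interactive exponents are therefore exactly $0,\frac23,\frac45,\frac67,\dots$. Without privacy the exponent is always zero, by Lemma B2(b) and uniform convergence of empirical distribution functions. It is also zero under central privacy. By the same lemma, one observation moves the empirical rank law by at most $C/n$, so Laplace noise on a fixed grid suffices.

For real data, define the $k$-bit code $\lfloor2^k(1/2+\pi^{-1}\arctan x)\rfloor$. Let $k_P(\eta)$ be the least $k\ge1$ for which every code value of every coordinate has probability at most $\eta$. It is finite when the marginals are continuous.

**Theorem 4** (Real-valued data).

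*(a) For every $n$, every $\eta\in(0,1)$ and every ε-LDP protocol on $\mathbb R^2$ with $n$ users, there are two laws with densities whose transcripts are within total variation distance $\eta$, although Kendall's tau is at least $1-\eta$ under one and at most $-1+\eta$ under the other. Moreover, no finite $n$ estimates a rank functional of positive order within its $\Delta_0$ over all laws.*

*(b) There is a sequential one-bit ε-LDP protocol with the following property. For every law $P$ on $\mathcal A\times\mathbb R^d$, with probability at least $1-\alpha$, its band covers $R_P$ at all times and, for every $\Delta\in(0,1)$, has radius at most $\Delta$ whenever*
$$t\ge C\,\frac{k^{2d/(2d+1)}}{\varepsilon^2\Delta^2}\log^{4d+4}\frac{2k}{\alpha\Delta},\qquad k=k_P(c\Delta).$$

## 5 Conclusions and Discussions

Local privacy makes rank inference depend on the resolution of the data, and one integer, the order of the functional, determines that dependence. With interaction it is always sublinear in the number of bits. Rank methods that begin by locating quantiles are therefore suboptimal in $k$.

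These are results on sample complexity, and we report no experiments. We have not optimized constants, and the gain over locating quantiles appears only when $k$ exceeds a power of $\log(1/(\alpha\Delta))$. As written, reading a node searches $2^{\sqrt k}$ bins, and the protocol does not have the bounded memory of Anonymous (2027). The exact logarithms in Theorem 1, the regime $\varepsilon>1$ and the number of rounds needed remain open here.

## A Related work on the techniques

Random-sign histograms and trees of heavy prefixes are standard in LDP (Bassily et al., 2017), as are dyadic range queries (Cormode et al., 2019). Comparing numbers through fingerprints of their prefixes goes back to Nisan (1993). The weights in (4) are those of Horvitz & Thompson (1952).

The Hilbert kernel is known to govern the discrepancy of the greater-than function; see Srinivasan & Yehudayoff (2023), who build on Kwapień and Pełczyński. That is an $\ell^2$ phenomenon and corresponds to our noninteractive bound. For interaction we use $\ell^q$ norms, with $q$ growing with the sample size. The decomposition of Fisher information over users follows Barnes et al. (2020). Our likelihood-ratio bound uses multiplicative orthogonality, as in Azuma (1967).

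## B Auxiliary lemmas

**Lemma B1.** *Mechanism (2) is ε-LDP. With $n$ users, the estimate of each bin is unbiased, and its error exceeds $x$ with probability at most $2\exp\{-n\rho^2x^2/(2M^2)\}$. Consequently, a histogram query of tolerance $\eta$ needs at most*
$$C\log(2|\mathcal L|/\gamma)/(\varepsilon\eta)^2$$
*users, and a cumulative query on $\mathcal A\times[J]^d$ needs at most*
$$CM^2\log^{4d}(2J)\log(2J/\gamma)/(\varepsilon\eta)^2.$$

*Proof.* Output probabilities lie between $(1-\rho)/2$ and $(1+\rho)/2$, whose ratio is $e^\varepsilon$. The variable $MZ\varsigma(l)/\rho$ has mean $\mathbb E\nu_W(l)$ and absolute value $M/\rho$. Apply Hoeffding's inequality, $\rho\ge\varepsilon/3$ and a union bound.

For cumulative sums, replace each bin by all dyadic boxes containing it. This multiplies $M$ by at most $C\log^d(2J)$, and each cumulative sum is a sum of at most $C\log^d(2J)$ boxes. □

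**Lemma B2.** *(a) Partition each coordinate into finitely many intervals, each a single point or of mass at most $\eta$. Replacing $X$ by its vector $Y$ of interval indices changes the rank law by at most $d\eta$.*

*(b) If two laws on $\mathcal A\times[J]^d$ have all cumulative sums $\Pr(A=a,Y\le y)$ within $\eta$, then their rank laws are within $(1+d|\mathcal A|)\eta$.*

*Proof.* (a) Use the same $V_j$ for both ranks. They agree on one-point intervals and otherwise differ by at most $\eta$. Apply the Lipschitz property.

(b) Let $G(a,y)$ be the joint distribution function of $(A,Y-1+V)$, and let $G_j$ be its continuous marginals. Then $R(a,G_1(y_1),\dots,G_d(y_d))=G(a,y)$. Since $G$ interpolates the cumulative sums multilinearly, the two laws satisfy $\|G-G'\|\le\eta$ and $\|G_j-G_j'\|\le|\mathcal A|\eta$. Given $u$, choose $y$ with $G_j(y_j)=u_j$. Then
$$|R'(a,u)-R(a,u)|\le\sum_j|G'_j(y_j)-u_j|+|G'(a,y)-G(a,y)|.\qquad\square$$

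## C Proofs of the theoretical results

### C.1 Proof of Theorem 1

**Proposition C1.** *An epoch uses at most $CK\Lambda^{4d+2}/(\varepsilon\delta)^2$ users. For every $P\in\mathcal P_k$, with probability at least $1-C_1\beta$:*

- *every node of mass at least $4\delta$ is retained;*
- *every retained node has mass at least $2\delta$;*
- *$\|\widehat R-R_P\|\le C_1\delta$.*

*Proof.* Each query is fixed given the past, so Lemma B1 applies conditionally. All tolerances are met except with probability $C\beta$. We count users in units of $(\varepsilon\delta)^{-2}$.

*Step 1: collisions.* The masses of all nodes sum to $b+1$. By Markov's inequality, with probability at least $1-\beta$ in each coordinate,
$$\sum_{v\ne v'}\mu(v)\mu(v')I\{h(v)=h(v')\}\le\delta\zeta. \tag{C1}$$
Call a node *heavy* if its mass is at least $\delta$. By (C1), the nodes sharing a fingerprint with a different heavy node have total mass at most $\zeta$. A user outside these nodes decides membership in heavy nodes correctly.

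Hence, as long as retained nodes are heavy, the mean of a query differs from its mean under correct membership by at most $2Md\zeta$ in $\ell^1$. This is at most $\sigma/12$ when $M=1$, and at most $\delta/4$ when $M=(3/p)^d$. In both cases it fits in the reserved half of the tolerance.

*Step 2: the tree.* Argue by induction on the level. Consider the children of a retained node that have a given fingerprint, and let $x$ be their total mass.

If none is heavy, (C1) gives $x^2\le\delta x+\delta\zeta$. Thus $x\le\delta+\zeta$, and the bin is not retained. Otherwise exactly one of them, $v'$, is heavy, and $\mu(v')\le x\le\mu(v')+\zeta$. The estimate is then within $\delta$ of $\mu(v')$, and we identify the bin with $v'$. This proves the first two claims.

Masses decrease along paths, so taking running minima keeps the estimates within $\delta$. Grades are therefore nonincreasing along paths, lie in $[3,1/\delta]$, and satisfy
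$$(g(v)-1)\delta\le\mu(v)\le(g(v)+2)\delta. \tag{C2}$$
The tree has at most $1/(2\delta)$ leaves, and there are at most $C\Lambda$ classes.

Consider the plain nodes of grade $g$ on one path. Their exit sets are disjoint, lie in the first such node, and avoid the retained child of the last. That child also has grade $g$. By (C2),
$$\sum_{v\text{ plain on the path},\ g(v)=g}e_v\le3\delta. \tag{C3}$$

*Step 3: reading and cells.* A node of class $i$ has mass at least $2^{i-1}\delta$, and all its points share its last block. Tolerance $2^i\delta/8$ therefore identifies that block. A reading query has at most $2^b/\delta$ bins, and the counts below give $\log(1/\gamma)\le C(\Lambda+\log k)$. Its cost is at most
$$Cb\Lambda4^{-i}\text{ units}. \tag{C4}$$

On one path, at most $3\cdot2^i$ nodes of class $i$ have a special parent. Indeed, all but one have a parent of class $i$. Among those, fewer than $2^i$ follow a drop in grade. Each of the others has a retained sibling of mass at least $2\delta$. These siblings are disjoint and lie in a node of mass at most $(2^{i+1}+1)\delta$, so there are at most $2^i$ of them. Reading in Stage 2 thus costs $Cb\Lambda$ units, and there are at most $C\delta^{-2}$ special nodes.

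In the bisection for $(v,l)$, the lower end always has $G_v\le(l+1)\delta$. The upper end always has $G_v\ge\min\{(l-1)\delta,e_v\}$. The jumps of $G_v$ are masses of unretained children, hence less than $4\delta$. The final upper end $y_l$ therefore satisfies
$$\min\{(l-1)\delta,e_v\}\le G_v(y_l)\le(l+5)\delta.$$
Suppose consecutive values $x<x'$ in $\{0,e_v\}\cup\{G_v(y_l)\}_l$ differed by more than $7\delta$. Choosing $l$ with $x<(l-1)\delta\le x+\delta$ would give $x<G_v(y_l)<x'$, a contradiction.

Together with (C3), this shows that every cell is a single point or has mass at most $7\delta$. There are at most $J=\lceil C\delta^{-3}\rceil$ cells per coordinate, and at most $J$ bins in each bisection query.

*Step 4: exit masses and marks.* Let $\mathrm{err}_v=\tilde e_v-\mathbb E\tilde e_v$, conditionally on the earlier stages. Integrating the tail bound of Lemma B1 gives
$$\mathbb E\exp(4\Lambda\,\mathrm{err}_v^2/\sigma^2)\le2$$
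when the constant in Stage 3 is large enough. Hence $\Pr(|\mathrm{err}_v|>\sigma/2)\le2\delta\beta$. Call a plain node *missed* if $\widehat e_v<e_v$. By Markov's inequality, with probability at least $1-2\beta$,
$$\sum_{v\text{ missed}}e_v\le\delta. \tag{C5}$$

By Jensen's inequality, the average of $|\mathrm{err}_v|$ along a root-to-leaf path obeys the same exponential moment bound. A union bound over leaves shows that, with probability at least $1-\beta$, all these averages are at most $\sigma/2$. Then $\sum\widehat e_v\le\sum e_v+4b\sigma$ over any set of plain nodes on one path. We take no union bound over nodes here, which would cost a factor $\log k$.

By (3) and (C2), the expected number of marked nodes of class $i$ on a path is at most
$$\frac{\Lambda2^{i+1}(C2^i\delta+4b\sigma)}{\delta p^{d-1}}\le C\Lambda(4^ip^{1-d}+2^ipb)\le C\Lambda4^ipb.$$
Since $pb\ge1$, Chernoff's inequality gives the same bound on the actual number, with a larger constant. This holds for all paths, classes and repetitions, except with probability $C\beta$. By (C4), reading costs at most $C\Lambda^3pb^2=C\Lambda^3K$ units per repetition.

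*Step 5: sampling error.* Condition on everything before the marks, and fix $(a,y)\in\mathcal A\times[J]^d$. Put $\omega_v=\xi_v/\pi_v-1$. These variables are independent and centered, with $\mathbb E|\omega_v|\le2$ and $\mathbb E\omega_v^2=1/\pi_v-1\le1/p$.

Let $v_j$ be the user's exit node in coordinate $j$. The cumulative sum of (4) up to $y_j$ is
$$I(Y_j\le y_j)+\omega_{v_j}\chi_j,\qquad \chi_j=I(v_j\text{ plain},\ Y_j\le y_j<Y_j^+).$$
If $\chi_j=1$, then $y_j$ lies in the index range of the chain containing $v_j$. Two chains have disjoint index ranges unless one lies below the other. So all nodes at which $\chi_j=1$ is possible lie on one path.

Multiply over $j$ and average over $W$. The result is
$$\Pr(A=a,Y\le y)+\sum_{\varnothing\ne S\subseteq[d]}\ \sum_{v_S}\Pi(v_S)\prod_{j\in S}\omega_{v_j}.$$
Here $\Pi(v_S)$ is the probability that $A=a$, that $Y_j\le y_j$ for $j\notin S$, and that the user exits at $v_j$ with $\chi_j=1$ for $j\in S$.

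Fix $S$ and some $j_0\in S$. The coefficients with $v_{j_0}=v$ sum to at most $e_v$. By (C5), the terms with $v_{j_0}$ missed have total expected absolute value at most $2^d\delta$. The remaining terms are orthogonal. By (3) and (C3), the second moment of their sum is at most
$$p^{1-d}\sum_{\substack{v\text{ on the path}\\ \text{not missed},\ \pi_v<1}}\frac{e_v^2}{\pi_v}\ \le\ \frac\delta\Lambda\sum_{v\text{ plain on the path}}\frac{e_v}{g(v)}\ \le\ \frac{3\delta^2}\Lambda\sum_{g\le1/\delta}\frac1g\ \le\ C\delta^2.$$

Thus each repetition has sampling error at most $C\delta$ with probability at least $9/10$, independently of the others. Apply Hoeffding's inequality and a union bound over the $|\mathcal A|J^d$ pairs $(a,y)$. Except with probability $\beta$, more than half of the repetitions are this accurate for every pair. After adding the query tolerance, all medians are within $C\delta$ of the true cumulative sums. Both parts of Lemma B2 now give $\|\widehat R-R_P\|\le C_1\delta$.

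*Step 6: the number of users.* Stage 1 costs $Cb(\Lambda+\log k)$ units, and Stage 2 costs $Cb\Lambda^4(\Lambda+\log k)$. The exit histograms cost $C\Lambda p^{-2d}$. Each of the $C\Lambda$ repetitions costs $C\Lambda^3K+C\Lambda^{4d+1}p^{-2d}$. By (1), the total is at most $CK\Lambda^{4d+2}$. □

*Proof of Theorem 1.* Each user answers one query through (2), which gives privacy. The failure probabilities $\alpha2^{-l}$ of the epochs sum to less than $\alpha$. Epoch budgets grow at least geometrically, so their sum up to the first $l$ with $C_12^{-l}\le\Delta$ has the stated order. □

### C.2 A general indistinguishability bound

Let $m\ge2$, $k\ge2m$ and $\mathcal I=\{-m,\dots,-1,1,\dots,m\}$. Let $\lambda_0,\lambda_1$ be probability arrays on $\mathcal A\times\mathcal I^d$, and let $S\subseteq[d]$ have size $r\ge1$.

Call the pair *$S$-odd* if $\phi=\lambda_1-\lambda_0$ changes sign when any one index $i_j$ with $j\in S$ is negated, and vanishes when any such index is $\pm m$. Let $\kappa$ be the probability that $|i_j|<m$ for some $j\in S$. It is the same under both arrays, and $\|\phi\|_1\le2\kappa$.

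Put $B_l=2^{l\lfloor k/m\rfloor}$ and $B=B_{m-1}\le2^{k-2}$. For $1\le l<m$, let $H_l$ have law
$$\Pr(H_l=x)=\frac1{L_lx}\quad(B_{l-1}\le x<B_l),\qquad L_l=\sum_{x=B_{l-1}}^{B_l-1}\frac1x\ge\frac k{3m}.$$

For $\theta\in[B]^S$ and $s\in[0,1]$, define $P_{\theta,s}$ as follows. Draw $(A,i)$ from $\lambda_0+s\phi$, and then draw the coordinates independently.

- If $j\in S$ and $|i_j|<m$, let $X_j=\theta_j+\operatorname{sign}(i_j)H_{|i_j|}$.
- If $j\in S$ and $i_j=-m$ or $m$, let $X_j=1-B$ or $2B$, respectively.
- If $j\notin S$, let $X_j=i_j$.

After a fixed translation, $P_{\theta,s}\in\mathcal P_k$. Different indices give disjoint supports, in increasing order. Given $(A,i)$, the ranks are thus independent and uniform on the rank intervals of their indices. So $P_{\theta,s}$ has the same rank law as $\lambda_0+s\phi$, for every $\theta$. Any two of these laws are within total variation distance $\kappa$.

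**Proposition C2.** *Let $(\lambda_0,\lambda_1)$ be $S$-odd. For any ε-LDP protocol with $n$ users, let $Q_{\theta,s}$ be its transcript law under $P_{\theta,s}$. Put $N=n\varepsilon^2\kappa^2$, and let $\theta$ be uniform. Then*
$$\mathbb E_\theta\,\mathrm{TV}(Q_{\theta,0},Q_{\theta,1})\le C\sqrt N\,\{m(1+N)/k\}^r.$$
*For a noninteractive protocol, the bound improves to $C\sqrt N\,(m/k)^r$.*

*Proof. Step 1: the Hilbert transform.* For $q\ge2$, the operator $f\mapsto\sum_{x\ne0}f(\cdot+x)/x$ on $\ell^q(\mathbb Z)$ has norm $\pi\cot(\pi/2q)\le2q$ (Bañuelos & Kwaśnicki, 2019).

Partition $\mathbb Z$ into intervals of length $B'$, and keep only the matrix entries within the same interval. This does not increase the norm. Averaging over the $B'$ shifts of the partition gives the kernel $(1-|x|/B')_+/x$. That differs from $I(|x|<B')/x$ by a kernel of $\ell^1$ norm at most two. Subtracting two such truncations, we find that
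$$T_lf(\theta)=\sum_{B_{l-1}\le|x|<B_l}\frac{f(\theta+x)}x$$
has norm at most $6q$. By Fubini's theorem, a tensor product of $r$ such operators has norm at most $(6q)^r$.

Write $\dot P_\theta=P_{\theta,1}-P_{\theta,0}$, and $Pf=\int f\,dP$. We have $\mathbb Ef(\theta+H_l)-\mathbb Ef(\theta-H_l)=T_lf(\theta)/L_l$. By oddness, $\dot P_\theta f$ is a linear combination of the operators $\bigotimes_{j\in S}(T_{l_j}/L_{l_j})$ applied to sections of $f$, with coefficients of total absolute value at most $2\kappa$. Extend each section by zero outside its $(3B)^r$ points. Then
$$\big(\mathbb E_\theta|\dot P_\theta f|^q\big)^{1/q}\le C\kappa\,(mq/k)^r\sup|f|. \tag{C6}$$

*Step 2: factorization.* Each message depends only on its sender's data and the history. The transcript density therefore has one factor per user. Let $Q_0$ be the transcript law when all users hold a fixed value $w^0$. Dividing by the factors at $w^0$ gives
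$$Q(dz\mid w_1,\dots,w_n)=\prod_if_i(z,w_i)\,Q_0(dz),\qquad f_i(z,w^0)=1.$$
The data domain is finite, so privacy gives $f_i(z,w)\le e^\varepsilon f_i(z,w')$ for all $w,w'$ and almost every $z$. In particular, $f_i\ge1/e$ and $|f_i-1|\le2\varepsilon$. Since $Q(\cdot\mid w_1,\dots,w_n)$ has mass one, any signed measures $\mu_1,\dots,\mu_n$ satisfy
$$\int\prod_i(\mu_if_i)\,dQ_0=\prod_i(\mu_i1). \tag{C7}$$

*Step 3: information about the center.* Fix one member $P_*$ of the family, with transcript law $Q_*$ and expectation $\mathbb E_*$. Then
$$D:=\frac{dQ_{\theta,s}}{dQ_*}=\prod_i(1+\eta_i),\qquad \eta_i=\frac{(P_{\theta,s}-P_*)f_i}{P_*f_i},\qquad|\eta_i|\le2\varepsilon\kappa.$$
By (C7), every nonempty product of distinct $\eta_i$ has mean zero under $Q_*$. Therefore
$$\mathbb E_*D^2\le\mathbb E_*\prod_i(1+4\varepsilon^2\kappa^2+2\eta_i)=(1+4\varepsilon^2\kappa^2)^n\le e^{4N}.$$
Let $q=2+N$, and let $q'$ be its conjugate exponent. Take norms under the product of the uniform law of $\theta$ and $Q_*$. Interpolating between $\|D\|_1=1$ and $\|D\|_2\le e^{2N}$ gives $\|D\|_{q'}\le e^{4N/q}\le e^4$.

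*Step 4: information about $s$.* The score of $Q_{\theta,s}$ in $s$ is $\sum_i\psi_i$, where
$$\psi_i=\frac{\dot P_\theta f_i}{P_{\theta,s}f_i},\qquad|\psi_i|\le e\,|\dot P_\theta(f_i-1)|.$$
By (C7), the $\psi_i$ are orthogonal under $Q_{\theta,s}$. Under the product law of Step 3, $f_i$ is independent of $\theta$. Hölder's inequality and (C6) with exponent $2q$ give
$$\mathbb E_\theta\int\psi_i^2\,dQ_{\theta,s}\le\|D\|_{q'}\|\psi_i\|_{2q}^2\le C\varepsilon^2\kappa^2\{m(1+N)/k\}^{2r}.$$
The first claim follows from
$$\mathbb E_\theta\mathrm{TV}(Q_{\theta,0},Q_{\theta,1})\le\frac12\int_0^1\Big(\sum_i\mathbb E_\theta\int\psi_i^2\,dQ_{\theta,s}\Big)^{1/2}ds.$$

In a noninteractive protocol, $\psi_i$ depends on the transcript only through the public randomness and user $i$'s message. Their likelihood ratio relative to $Q_*$ is $1+\eta_i\le e$. The second moment is then at most $e\|\psi_i\|_2^2$, and (C6) with exponent two gives the second claim. □

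A test that is correct with probability $2/3$ under all $P_{\theta,0}$ and $P_{\theta,1}$ forces every total variation distance above to be at least $1/3$. Treating $N\le1$ and $N>1$ separately, we obtain
$$n\ge c\,\frac{(k/m)^{2r/(2r+1)}}{\varepsilon^2\kappa^2},\qquad\text{and}\qquad n\ge c\,\frac{(k/m)^{2r}}{\varepsilon^2\kappa^2}\ \text{ without interaction}. \tag{C8}$$

### C.3 Proof of Theorem 2

In each case we give an $S$-odd pair with $S=[d]$ and apply (C8).

(a) Take $m=2$ and $\kappa=3\cdot2^d\Delta$. Both arrays put mass $1-\kappa$ on the index $(2,\dots,2)$ in one fixed group. For $d\ge2$, spread the rest uniformly, in that group, over the $i\in\{\pm1\}^d$ with $\prod_ji_j=1$ for $\lambda_0$ and with $\prod_ji_j=-1$ for $\lambda_1$. For $d=1$, code two groups as $\pm1$ and include the group in the product. In every coordinate, the index $-1$ has mass $\kappa/2$ under both arrays. At $u=(\kappa/2,\dots,\kappa/2)$, the rank laws differ by at least $2^{-d}\kappa=3\Delta$. An estimate within $\Delta$ distinguishes them.

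(b) Take $m=2$. Within group $a\in\{0,1\}$, let $\lambda_0$ put conditional masses $\tau-\Delta$, $2\Delta$ and $1-\tau-\Delta$ on the indices $-2$, $2a-1$ and $2$. Obtain $\lambda_1$ by exchanging the groups. Then $\kappa=2\Delta$. The laws $P_{\theta,0}$ and $P_{\theta,1}$ satisfy the promise at the point $\theta$, with opposite answers.

(c) Let $\lambda_0$ be uniform on $\{(i,i):|i|<m\}$, and let $\lambda_1$ be uniform on $\{(i,-i):|i|<m\}$. As $m\to\infty$, their rank laws converge to those with $U_2=U_1$ and $U_2=1-U_1$. Both coefficients are continuous, so they tend to $1$ and $-1$. Choose $m$ according to $\eta$. □

### C.4 Proof of Theorem 3

*Step 1: reduction to arrays.* Since $\Psi$ has order $r$, there are $R,R'\in\mathcal R$ with $\Psi(R)\ne\Psi(R')$ whose margins agree for all $|S|\le r-1$. Record their masses on the grid of side $1/m$, and mix each array with the uniform array at weight $1/m$.

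This gives strictly positive arrays $\lambda,\lambda'$ on $\mathcal A\times[m]^d$ whose margins agree for $|S|\le r-1$. By Lemma B2, their rank laws are within $C/m$ of $R$ and $R'$. Fix $m\ge2$ so large that $\Psi$ differs on them.

*Step 2: the lower bounds.* The vectors $\mathbf e_1$ and $\mathbf e_{i+1}-\mathbf e_i$, $i<m$, form a basis of $\mathbb R^m$. Its dual basis consists of the total sum and the sums over indices greater than $i$.

Expand $\lambda'-\lambda$, group by group, in the corresponding tensor basis. Consider a basis tensor with difference factors exactly in the coordinates $S'$. Its coefficient depends only on the $S'$-margin of $\lambda'-\lambda$, so it vanishes when $|S'|\le r-1$. Hence $\lambda'-\lambda=\phi_1+\dots+\phi_L$, where each term is a multiple of a basis tensor with at least $r$ difference factors. Each term has total sum zero.

Walk from $\lambda$ to $\lambda'$ by adding $\phi_1/T,\dots,\phi_L/T$ in turn, and repeating $T$ times. For large $T$, the walk stays close to the segment between two strictly positive arrays, so it consists of probability arrays. Some step changes $\Psi$ by a nonzero amount. Call its size $3\Delta_0$.

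Let $S$ consist of $r$ difference coordinates of that step. Relabel each coordinate increasingly into $\mathcal I$, sending the two differenced indices to $-1$ and $1$ when $j\in S$. Rank laws are unchanged, and the two ends of the step become an $S$-odd pair. An estimate of $\Psi$ within $\Delta_0$ distinguishes them. Both lower bounds follow from (C8), with $\kappa\le1$ and $k_0=2m$.

*Step 3: the sequential upper bound.* For each $\Delta>0$ there is $\eta>0$ such that $|\Psi(R)-\Psi(R')|\le\Delta$ whenever all $r$-dimensional margins of $R$ and $R'$ are within $2\eta$. Otherwise, compactness would give two rank laws with equal margins and different values of $\Psi$.

Apply Proposition C1 to $(A,X_S)$ for each $S$ of size $r$, using separate users. With $\mathcal O(k^{2r/(2r+1)}/\varepsilon^2)$ users, all these margins are estimated within $\eta$ with probability at least $2/3$. Output $\Psi(R)$ for any $R\in\mathcal R$ whose margins are within $\eta$ of the estimates.

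*Step 4: the noninteractive upper bound.* By Step 3, it suffices to estimate an $r$-dimensional rank law within $\mathcal O(\delta)$, with a fixed small failure probability. Here sample-size constants may depend on $\delta$ and on that probability.

For each coordinate and each $i\le k$, assign $C\log(2k)/\varepsilon^2$ users to the histogram of $i$-bit prefixes. At most $2k/\delta$ prefixes have a parent of mass at least $\delta$. By Lemma B1, all of these are estimated within $\delta$ with the required probability.

Explore from the root, retaining prefixes with estimate at least $3\delta$. By induction, only the prefixes just counted are examined. The resulting tree satisfies (C2) and (C3), with one-bit blocks and explicitly known nodes. Take as cells the two sides of each chain, the unretained children of special nodes, and the retained full strings. This is a known partition into $\mathcal O(\delta^{-2})$ intervals, each a single point or of mass at most $4\delta$.

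Each cumulative sum over these partitions is the mass of a box. That box is a disjoint union of dyadic boxes, with at most one of each of the $(k+1)^r$ shapes. Assign in advance $n'=C(k+1)^r/\varepsilon^2$ further users to the histogram of each shape, with the group included in the bin.

These reports are independent of the partitions. Each cumulative sum therefore has an unbiased estimate with variance at most $(k+1)^r/(n'\rho^2)\le9/C$. The number of sums does not depend on $k$, so Chebyshev's inequality puts them all within $\delta$ for large $C$. Lemma B2 completes the proof, with $\mathcal O(k^{2r}/\varepsilon^2)$ users in total. □

### C.5 Proof of Theorem 4

(a) Let each user with integer data add independent uniform $(0,1)$ noise to each coordinate before running the protocol. This is an ε-LDP protocol on integer data. The noisy laws have densities and unchanged rank laws. Apply Proposition C2 to the pair from Theorem 2(c). For large $k$ the bound is less than $\eta$, so some $\theta$ has the required property. The second statement follows from Theorem 3 by letting $k\to\infty$.

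(b) For each $i\ge1$ and $l\ge3$, schedule an epoch on the $4^i$-bit codes with $\delta=2^{-l}$ and $\beta=\alpha2^{-i-l}/C_1$. Run the epochs in increasing order of their budgets from Proposition C1. With probability at least $1-\alpha$, the conclusions of that proposition hold in all of them. We work on this event.

Accept an epoch if none of its trees retains a node of the last level. In an accepted epoch, every code value has mass less than $4\delta$. By Lemma B2(a), its output is within $(C_1+4d)\delta$ of $R_P$. Report the accepted estimate with the smallest such radius, or radius one if there is none. This band covers $R_P$ at all times.

Given $\Delta$, take the least $l\ge3$ with $(C_1+4d)2^{-l}\le\Delta$. For small enough $c$, we have $c\Delta\le2^{-l}$. Take the least $i\ge1$ with $4^i\ge k=k_P(c\Delta)$. Every code value then has mass at most $\delta$, so epoch $(i,l)$ is accepted. Its budget is at most
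$$n_0=C\,\frac{k^{2d/(2d+1)}}{\varepsilon^2\Delta^2}\log^{4d+2}\frac{2k}{\alpha\Delta}.$$
Budgets grow geometrically in both indices, so at most $C\log^2(n_0\varepsilon^2)$ epochs precede it. Each uses at most $n_0$ users, which gives the stated bound. □
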